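# One Bit from Merlin: Zero-Knowledge and Prover-Private Proofs for Distribution Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how little a prover must reveal to convince a verifier that a distribution over $k$ elements has a given property. We show that every label-invariant property can be tolerantly verified, to any constant accuracy, with $\tilde O(\sqrt k)$ verifier samples and a *single bit* from the prover. The verifier knows in advance what this bit should be, so the proof is honest-verifier statistical zero-knowledge.

The protocol is also $\varepsilon$-differentially private for the prover, who needs $\tilde O(k+k^2/(\varepsilon n^2))$ samples when the verifier has $n$. Private proving can therefore be polynomially cheaper than private learning, and even than privately releasing one sample. This answers a question of Canonne, Gentle, Polgar, and Singh (2026).

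We also prove three lower bounds. A private prover must pay the cost of learning when $n\approx\sqrt k$. Zero knowledge requires almost linearly many samples at accuracy of order $1/\log k$. Finally, the strong form of zero knowledge that we achieve requires almost linearly many samples if the verifier is differentially private.

## 1 Introduction

In an interactive proof for a distribution property [CG18], a verifier (Arthur) has a few samples from an unknown distribution $\mathbf p$ over $[k]$ and receives help from a well-informed but untrusted prover (Merlin). Estimating the entropy of $\mathbf p$, or its distance to uniformity, takes $\Omega(k/\log k)$ samples [VV11]. Herman and Rothblum [HR22; HR23] showed that these and all other label-invariant properties can be *verified* with $\tilde O(\sqrt k)$ samples. In their protocols, however, Merlin discloses the approximate probabilities of about $\sqrt k$ elements chosen by Arthur, and with them the histogram of $\mathbf p$.

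Suppose that a hospital network wants to convince a small laboratory that the population they both study is diverse. The network wants the laboratory to learn this fact and nothing else. It also owes each of its patients a privacy guarantee, even if the laboratory misbehaves. The first requirement is *zero knowledge*, defined for distributions in [CPSTY26]. The second is *Merlin-privacy*, introduced by Canonne, Gentle, Polgar, and Singh [CGPS26]. They achieve it by having Merlin privately learn all of $\mathbf p$, and ask whether he can do with less.

We meet both requirements for all label-invariant properties, with a protocol in which Merlin sends one bit.

### 1.1 The setting

A *label-invariant problem with gap $\tau$* is a pair $\mathcal P=(\mathcal P_{\rm yes},\mathcal P_{\rm no})$ of sets of distributions over $[k]$, each closed under permutations of the domain, that are at total variation distance at least $\tau$ from each other. Tolerant testing of any label-invariant property is of this form.

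Arthur has $n$ samples from $\mathbf p$ and the honest Merlin has $M$. A dishonest Merlin knows $\mathbf p$ exactly. All guarantees are information-theoretic. We measure samples and communication, and make no claims about running time.

### 1.2 Our main results and contributions

Our first result is that one bit suffices.

**Theorem 1.1** (Informal; see Theorem 3.1)**.** *Every label-invariant problem with constant gap has a two-message, honest-verifier statistical zero-knowledge proof in which Arthur takes $\tilde O(\sqrt k)$ samples and sends $k^{1/2+o(1)}$ bits, and Merlin sends one bit. The same holds for verifying the entropy to any constant additive error.*

Arthur's sample complexity is optimal up to logarithmic factors, even without zero knowledge [CG18]. The protocol hides the histogram too: Arthur does not learn *which* member of $\mathcal P_{\rm yes}$ he is sampling from. Moreover, his view can be simulated from his own sample. We call this *strong* zero knowledge.

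Our second result is that the bit can be computed privately at low cost.

**Theorem 1.2** (Informal; see Theorem 3.1)**.** *If Arthur takes $n$ samples, where $\tilde\Omega(\sqrt k)\le n\le k^{1-\Omega(1)}$, then the protocol is $\varepsilon$-Merlin-private with*
$$M=\tilde O\Big(k+\frac{k^2}{\varepsilon n^2}\Big).$$

Private learning costs $\Theta(k/\varepsilon)$ samples, and so does privately producing a single sample [RSSS25]. Theorem 1.2 divides the privacy term by $n^2/k$. The first term is nearly optimal, because Arthur and the honest Merlin together form a tester. Thus Merlin's privacy is free, up to logarithmic factors, once $n\ge\sqrt{k/\varepsilon}$.

The saving does require extra samples on Arthur's side.

**Theorem 1.3** (Informal; see Theorem 4.1)**.** *For $\sqrt k\le n\ll k^{2/3}$, every $\varepsilon$-Merlin-private proof of closeness to uniformity has $M=\Omega(k^3/(\varepsilon n^4))$.*

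In particular, the optimal cost for $n=\sqrt k\,\mathrm{polylog}\,k$ is $M=\tilde\Theta(k/\varepsilon)$.

Theorem 1.1 has two visible restrictions: the gap is constant, and Arthur's own samples are not protected. Our last two results show that neither can simply be dropped.

**Theorem 1.4** (Informal; see Theorem 4.2)**.** *For every $\gamma>0$, some label-invariant problem with gap $\Omega(1/\log k)$ has no zero-knowledge proof with $k^{1-\gamma}$ samples.*

The protocol of [HR22] solves this problem with $\tilde O(\sqrt k)$ samples. So Theorem 1.4 is a nearly quadratic separation between zero-knowledge and general interactive proofs.

**Theorem 1.5** (Informal; see Theorem 4.3)**.** *For every $\gamma>0$, some label-invariant problem with constant gap has no Arthur-private, strongly zero-knowledge proof with $k^{1-\gamma}$ samples. If Arthur is private and Merlin is $\varepsilon$-private, then $n(1+\varepsilon^2M^2/k)>k^{1-\gamma}$.*

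For example, Theorem 1.2 achieves $n=k^{0.7}$, $\varepsilon=k^{-0.4}$ and $M=\tilde O(k)$. These parameters become impossible when Arthur also requires pure differential privacy. All our lower bounds allow secret coins and any amount of communication and interaction.

### 1.3 Comparison with [CGPS26] and [CPSTY26]

At constant accuracy, the Merlin-private protocol of [CGPS26, Theorem 1.8] has $M=O(k^3/n^2+k^2/(\varepsilon n))$ and a proof of $\tilde O(k)$ bits. It is non-interactive and lets Arthur learn $\mathbf p$, which is a stronger task than ours. That paper also observes that doubly efficient protocols become Merlin-private if Merlin first learns $\mathbf p$ privately. Both approaches cost $\Omega(k/\varepsilon)$ samples. Theorems 1.2 and 1.3 answer the third question in its Section 1.6.

The zero-knowledge protocols of [CPSTY26] certify *farness*, either from uniformity or between two distributions. That paper identifies the leakage of the general protocols as a key limitation. Theorem 1.1 removes this leakage for label-invariant problems with constant gap.

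### 1.4 Technical overview

**Overview of the protocol.** Arthur picks a secret bit and encodes it so that someone who knows $\mathbf p$ can recover it on yes-instances, and cannot on no-instances. The encoding is based on the statistics
$$F_s(\mathbf p)=\sum_x\frac{\mathbf p(x)^2}{\mathbf p(x)+s},\qquad s>0 .$$

Suppose Arthur attaches a faint hint about a secret key to each of his samples. He then mixes the samples with decoys that carry random hints. If decoys land on $x$ at rate $\beta(x)$, then Merlin's information about the key is proportional to $\sum_x \mathbf p(x)^2/(\mathbf p(x)+\beta(x))$.

Uniform decoys, $\beta=s$, give $F_s$. The main idea is to also use *collisions as decoys*: the choice $\beta=\mathbf p^2/s$ gives exactly $1-F_s$. By choosing the length of the key, Arthur can therefore build "locks" that open only when $F_s$ is large, and others that open only when it is small. The values of $F_s$ at $O(\log k)$ scales determine $\mathbf p$ approximately, up to relabeling. A secret-sharing scheme combines the locks into a test for an arbitrary property.

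**Privacy of the protocol.** One copy of this construction uses about $\sqrt k$ samples. The number of collisions grows quadratically with the number of samples, so $n$ samples suffice for about $n^2/k$ copies. Each domain element occurs in only $O(\log k)$ of them. One of Merlin's records therefore affects few copies, and he can answer by a noisy majority vote.

**Overview of the lower bounds.** For Theorem 1.3, we couple a no-instance with a yes-instance by moving only $O(n^4/k^3)$ probability mass on Merlin's side. A private Merlin with few samples cannot notice this change. For the other two bounds, we consider the largest affinity that any prover can achieve between real and simulated accepting transcripts. This quantity separates yes-instances from no-instances. It is also an *analytic* function of each probability $\mathbf p(x)$, so it cannot separate histograms with many matching moments.

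### 1.5 Further prior work

Asking the prover to guess a hidden coin goes back to [GMW91; SV03]. Combining such challenges by secret sharing goes back to [DDPY94]. Our locks are wiretap codes [Wyn75; CK78], analyzed by the resolvability method of [HV93]. The quantity $F_s$ is a form of triangular discrimination, whose role in zero knowledge was studied in [BDRV19]. Uniform decoys and collision checks both appear in [HR22; HR23], and zero-knowledge proofs of proximity for functions appear in [BRV18]. Merlin's vote is a variant of sample-and-aggregate [NRS07]. Arthur-privacy was introduced in [DDTZ26], and lower bounds for non-private provers appear in [HR25].

Our hard instances use heavy elements to mask collisions [BFRSW13], and moment matching [RRSS09; VV11]. Comparing a simulator with real interactions is due to [For87; AH91]. Our affinity resembles the maximum fidelity of [KW00].

### 1.6 Discussion and future directions

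- Our bounds on Merlin's privacy term, $k^2/(\varepsilon n^2)$ and $k^3/(\varepsilon n^4)$, match only for $n\approx\sqrt k$. We do not know the right exponent for larger $n$.
- Merlin opens locks by exhaustive search over keys of polylogarithmic length. Can he be made to run in polynomial time for natural properties?
- A dishonest Arthur receives one differentially private bit, but we do not simulate that bit. Is zero knowledge against such an Arthur possible with $\tilde O(\sqrt k)$ samples?

### 1.7 AI methodology

This paper, including its proofs, was produced by an AI system. It has not been refereed or formally verified.

## 2 Preliminaries

### 2.1 Defining the model

A protocol has finitely many possible transcripts, each ending with Arthur's decision. It is a *proof system* for $\mathcal P$ if the honest Merlin makes Arthur accept with probability at least $2/3$ on $\mathcal P_{\rm yes}$, and no strategy makes him accept with probability more than $1/3$ on $\mathcal P_{\rm no}$.

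**Definition 2.1** (Privacy [DMNS06; DDTZ26; CGPS26])**.** A protocol is *$(\varepsilon,\delta)$-Merlin-private* if, for every strategy of Arthur, every set $E$ of transcripts, and all datasets $Y,Y'$ of Merlin that differ in one entry,
$$\Pr[E\mid Y]\le e^\varepsilon\Pr[E\mid Y']+\delta .$$
*Arthur-privacy* is defined symmetrically. We omit $\delta$ when it is $0$.

**Definition 2.2** (Zero knowledge)**.** Arthur's *view* consists of his sample, his coins and the transcript. Following [CPSTY26], a protocol is (honest-verifier) *zero-knowledge with error $\xi$* if a simulator with $O(n)$ samples generates the honest view to within total variation distance $\xi$, for every $\mathbf p\in\mathcal P_{\rm yes}$. It is *strongly* zero-knowledge if the simulator takes exactly $n$ samples and outputs them unchanged as Arthur's sample.

### 2.2 Useful notions and notation

Throughout, $k$ is sufficiently large, $\tilde O$ hides powers of $\log k$, and constants may depend on the fixed parameters $\alpha,\gamma,\tau$. Entropy $H$ is measured in nats. For any nonnegative vector $\rho$, let $F_s(\rho)=\sum_x\rho_x^2/(\rho_x+s)$. Define
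$$D(\mathbf p,\mathbf q)=\int_0^\infty|F_s(\mathbf p)-F_s(\mathbf q)|\,\frac{ds}{s}.$$
A problem is *$\alpha$-separated* if $D(\mathbf p,\mathbf q)\ge\alpha$ for all $\mathbf p\in\mathcal P_{\rm yes}$ and $\mathbf q\in\mathcal P_{\rm no}$.

The next fact follows from Bernstein's inequality and a union bound.

**Fact 2.3.** *Let $\zeta\in(0,1)$ and $u>0$. With probability at least $1-k^{-2}$, the empirical distribution $\hat{\mathbf p}$ of at least $12\ln k/(\zeta^2u)$ samples satisfies $|\hat{\mathbf p}(x)-\mathbf p(x)|\le\zeta(\mathbf p(x)+u)$ for all $x$.*

We also use multi-party conditional disclosure of secrets.

**Theorem 2.4** ([LVW18])**.** *For every predicate $\phi:\{0,1\}^N\to\{0,1\}$, there is a randomized map from a bit $b$ to strings $(\mu_{i,0},\mu_{i,1})_{i\le N}$ of length $2^{O(\sqrt N\log N)}$ with the following property. For each $c\in\{0,1\}^N$, the tuple $(\mu_{i,c_i})_{i\le N}$ determines $b$ if $\phi(c)=1$, and its distribution does not depend on $b$ if $\phi(c)=0$.*

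## 3 The one-bit protocol

This section proves the following theorem.

**Theorem 3.1.** *Fix $\alpha,\gamma\in(0,1/2)$. There is a constant $C$ such that the following holds. Let $\mathcal P$ be $\alpha$-separated, let $\sqrt k\log^Ck\le n\le k^{1-\gamma}$, and let $\varepsilon\in(0,1]$. In Algorithm 2, Arthur takes at most $n$ samples and sends $nk^{o(1)}$ bits. The honest Merlin takes $\tilde O(k+k^2/(\varepsilon n^2))$ samples and replies with one bit. Moreover:*

1. *On $\mathcal P_{\rm yes}$, Arthur accepts with probability at least $1-1/k$.*
2. *On $\mathcal P_{\rm no}$, no strategy makes him accept with probability more than $1/2+1/k$.*
3. *The protocol is strongly zero-knowledge with error $1/k$.*
4. *The protocol is $\varepsilon$-Merlin-private.*

Two independent executions, each with privacy parameter $\varepsilon/2$, bring the soundness error below $1/3$.

### 3.1 Setting the stage

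We first show that Theorem 3.1 covers the problems in Theorem 1.1.

**Lemma 3.2.** *We have $|H(\mathbf p)-H(\mathbf q)|\le D(\mathbf p,\mathbf q)$. Also, for every $\tau>0$ there is an $\alpha>0$, independent of $k$, such that every label-invariant problem with gap $\tau$ is $\alpha$-separated.*

*Proof.* For $a,b>0$ we have $\int_0^\infty\big(\frac a{a+s}-\frac b{b+s}\big)\frac{ds}s=\ln\frac ab$. Take $a=\mathbf p(x)$ and $b=\mathbf q(y)$, and average over $x\sim\mathbf p$ and $y\sim\mathbf q$. This gives the first claim.

For the second, let
$$\Phi(y)=\Pr_{x\sim\mathbf p}[\ln\mathbf p(x)>y]-\Pr_{x\sim\mathbf q}[\ln\mathbf q(x)>y].$$
The norm $\|\Phi\|_1$ is the relative earthmover distance of [VV11]. Let $N_{\mathbf p}(u)=|\{x:\mathbf p(x)>u\}|$. Averaging the identity $\mathbb 1_{\{a>u\}}/a=\mathbb 1_{\{a>u\}}/u-\int_u^\infty\mathbb 1_{\{a>v\}}v^{-2}dv$ gives
$$N_{\mathbf p}(u)-N_{\mathbf q}(u)=\frac{\Phi(\ln u)}u-\int_u^\infty\frac{\Phi(\ln v)}{v^2}\,dv .$$
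The $\ell_1$ distance between the sorted versions of $\mathbf p$ and $\mathbf q$ is $\int_0^\infty|N_{\mathbf p}-N_{\mathbf q}|\,du$, which is therefore at most $2\|\Phi\|_1$. Hence $\|\Phi\|_1\ge\tau$ for a yes-instance and a no-instance.

Let $\ell$ be the standard logistic density, whose tail is $1/(1+e^y)$. Then $F_{e^y}(\mathbf p)-F_{e^y}(\mathbf q)=(\Phi*\ell)(y)$, so $D(\mathbf p,\mathbf q)=\|\Phi*\ell\|_1$.

Choose a Schwartz function $\psi$ with integral $1$ and compactly supported Fourier transform, rescaled so that $\int|y\psi(y)|\,dy\le\tau/4$. Since $\Phi$ has total variation at most $2$, we get $\|\Phi-\Phi*\psi\|_1\le\tau/2$. The Fourier transform of $\ell$ is $\pi\omega/\sinh(\pi\omega)$, which is smooth and never zero. So $\psi=\ell*g$ for a Schwartz function $g$ that depends only on $\tau$. It follows that $\tau/2\le\|\Phi*\psi\|_1\le\|g\|_1D(\mathbf p,\mathbf q)$. ∎

Define the scales $s_j=\frac{\alpha}{8k}e^{(j-1)\alpha/8}$. Let $d=\Theta(\log k)$ be the least integer with $s_{d+1}\ge8/\alpha$, and write $F(\mathbf p)=(F_{s_j}(\mathbf p))_{j\le d}$.

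**Claim 3.3.** *If $D(\mathbf p,\mathbf q)\ge\alpha$, then $\|F(\mathbf p)-F(\mathbf q)\|_\infty\ge4/d$.*

*Proof.* Every distribution has $0\le1-F_s\le ks$ and $0\le F_s\le1/s$. So the ranges $s\le s_1$ and $s\ge s_{d+1}$ each contribute at most $\alpha/8$ to $D$. Since $F_s$ is monotone in $s$, the remaining range contributes at most $\frac\alpha8(\|F(\mathbf p)-F(\mathbf q)\|_1+2)$. Thus $\|F(\mathbf p)-F(\mathbf q)\|_1\ge4$. ∎

For the rest of this section, set
$$\eta=\frac1{100d^2},\qquad\zeta=\frac{\eta}{128d},\qquad R=\frac{100\ln k}{\zeta\eta},\qquad r=\frac{2R}{\zeta^2}.$$
These quantities and their inverses are at most polylogarithmic in $k$.

### 3.2 Locking a bit with samples

Fix $\mathcal X\subseteq[k]$ and a nonnegative vector $(\rho_x)_{x\in\mathcal X}$ of total mass $W\le1$. A lock has a type, a set $I\subseteq[d]$, and a threshold $\theta\le d$. Its *sites* are the pairs $\omega=(x,j)\in\mathcal X\times I$. The type determines the following quantities.

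| Type | Decoy rate $\beta_\omega$ | Weight $w_\omega$ | Strength $J$ |
|---|---|---|---|
| uniform | $s_j$ | $\rho_x/(\rho_x+s_j)$ | $\sum_{j\in I}F_{s_j}(\rho)$ |
| collision | $\rho_x^2/s_j$ | $s_j/(\rho_x+s_j)$ | $\sum_{j\in I}(W-F_{s_j}(\rho))$ |

Write $\|v\|^2=\sum_\omega(\rho_x+\beta_\omega)v_\omega^2$. For both types, $\rho_x=w_\omega(\rho_x+\beta_\omega)$ and $J=\|w\|^2\le d$.

---

**Algorithm 1** Locking and opening a bit $b$

If $\theta<\eta$, the lock is $b$ itself. Otherwise:

1. Let $\ell=\lceil R(\theta-\eta/2)/\ln2\rceil$. Draw a uniform key $K\in\{0,1\}^\ell$ with first bit $b$.
2. At each site $\omega=(x,j)$, independently place $\mathrm{Poi}(r\rho_x)$ genuine points and $\mathrm{Poi}(r\beta_\omega)$ decoys.
3. Independently give each point a uniform $z\in\{0,1\}^\ell$ and a sign $y\in\{\pm1\}$. Given $z$, the sign has mean $\zeta(-1)^{\langle K,z\rangle}$ for a genuine point and mean $0$ for a decoy.
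4. The lock is the multiset of triples $(\omega,z,y)$.

*Opening with weights $v_\omega\in[0,1]$.* For a key $K'$, put $\chi_{K'}=y(-1)^{\langle K',z\rangle}$ and
$$Z_{K'}(v)=\sum_{\text{points}}\ln(1+\zeta v_\omega\chi_{K'}).$$
Return the first bit of the first key with $Z_{K'}(v)\ge R(\theta-\eta/4)$. Return $\perp$ if there is none.

---

**Lemma 3.4.** *Fix weights $v$ with $\|v-w\|^2\le\eta/8$.*

1. *Except with probability $k^{-5}$, opening returns $b$ or $\perp$, and it returns $b$ if $J\ge\theta$.*
2. *If $J\le\theta-\eta$, the lock is within total variation distance $k^{-5}$ of a distribution that does not depend on $b$.*

*Proof.* The case $\theta<\eta$ is immediate, since $J\ge0$. Otherwise fix $K$. Site $\omega$ holds $\mathrm{Poi}(r(\rho_x+\beta_\omega))$ points. For each of them, independently, $\chi_K$ has mean $\zeta w_\omega$ and is independent of $z$.

*The true key.* Let $u=\pm\zeta$. Expanding the binomial series and using $|\binom ui|\le\zeta$ for $i\ge1$ gives
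$$\mathbb E(1+\zeta v_\omega\chi_K)^u-1\le\frac{\zeta^2}2\Big(u(2w_\omega v_\omega-v_\omega^2)+2\zeta^2v_\omega^2\Big).$$
We have $\|v\|^2\le4d$, so the exponential formula for Poisson sums yields
$$\ln\mathbb Ee^{uZ_K(v)}\le uR(J-\|v-w\|^2)+8Rd\zeta^2 .$$
By Markov's inequality, $Z_K(v)$ deviates from $R(J-\|v-w\|^2)$ by more than $R\eta/8$ with probability at most $2e^{-R\zeta\eta/16}$. Therefore
$$\Pr\big[\,|Z_K(v)-RJ|>R\eta/4\,\big]\le k^{-6}.\tag{1}$$

*The other keys.* For $K'\ne K$ the signs $\chi_{K'}$ are unbiased, so $\mathbb Ee^{Z_{K'}(v)}=1$. Some wrong key passes the test with probability at most $2^\ell e^{-R(\theta-\eta/4)}\le2e^{-R\eta/4}\le k^{-6}$. Together with (1), this proves item 1.

*Hiding.* Let $P_0$ be the distribution of the lock when all signs are unbiased. The likelihood ratio of key $K$ with respect to $P_0$ is $L_K=e^{Z_K(w)}$. Put $\Lambda=e^{R(\theta-3\eta/4)}$ and $\tilde L_K=L_K\mathbb 1_{\{L_K\le\Lambda\}}$. If $J\le\theta-\eta$, then (1) with $v=w$ gives $\mathbb E_0[L_K-\tilde L_K]\le k^{-6}$.

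Under $P_0$, condition on the number of points at each site. For $K\neq K'$, the pair $(\chi_K,\chi_{K'})$ of each point is uniform in $\{\pm1\}^2$. So the variables $\tilde L_K$ are pairwise independent. Each $L_K$ has conditional mean $1$, and hence each $\tilde L_K$ has conditional variance at most $\Lambda$. Averaging over the $2^{\ell-1}$ keys with first bit $b$ gives
$$\mathbb E_0\big|\mathrm{avg}_KL_K-1\big|\le2k^{-6}+\sqrt{\Lambda/2^{\ell-1}}\le k^{-5}.\qquad∎$$

Merlin will compute his weights from an estimate of $\rho$.

**Claim 3.5.** *Suppose $\hat\rho\ge0$ and $|\hat\rho_x-\rho_x|\le4\zeta(\rho_x+s_1)$ for all $x\in\mathcal X$. Define $v$ by the formula for $w$, with $\hat\rho$ in place of $\rho$. Then $\|v-w\|^2\le\eta/8$.*

*Proof.* For both types, $\rho_x+\beta_\omega\le(\rho_x+s_j)^2/s_j$ and
$$|v_\omega-w_\omega|=\frac{s_j|\hat\rho_x-\rho_x|}{(\rho_x+s_j)(\hat\rho_x+s_j)}\le\frac{8\zeta s_j(\rho_x+s_1)}{(\rho_x+s_j)^2}.$$
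So each site contributes at most $64\zeta^2(\rho_x+s_1)$. The total is at most $128\zeta^2d\le\eta/8$. ∎

### 3.3 Sharing a bit among inequalities

Collision locks are expensive in samples, so we must use few of them. We use them only to bound the *sum* of all the statistics from above. Given that bound, an upper bound on one statistic follows from a lower bound on the sum of the others.

For $f\in[0,1]^d$, a *lower condition* has the form $\sum_{j\in I}f_j\ge\theta$ with $\theta\le d$. An *upper condition* has the form $\sum_{j\le d}f_j\le h$ with $h\ge0$.

**Lemma 3.6.** *For every $\mathcal Y\subseteq\mathbb R^d$, there is a randomized map from a bit $b$ to at most $S=k^{o(1)}$ one-bit shares. Each share is labeled with a fixed condition, and only $S_0=100d^3+1$ shares have upper conditions. For every $f\in[0,1]^d$:*

1. *If $\mathrm{dist}_\infty(f,\mathcal Y)\le1/d$, the shares whose conditions hold at $f$ determine $b$.*
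2. *If $\mathrm{dist}_\infty(f,\mathcal Y)\ge3/d$, the shares whose conditions hold at $f$ up to additive error $3\eta$ have a joint distribution that does not depend on $b$.*

*Proof.* Let $\Delta=1/(2d)$. For $0\le a\le2d$, consider the grid $\Gamma_a=\Delta(\mathbb Z+\frac a{2d+1})$. Its *cells* are the $O(d)$ intervals $[u,u+\Delta)$ with $u\in\Gamma_a$ that meet $[0,1]$. Define a predicate $\phi_a$ on $d$-tuples of cells: it holds if their product contains a point at distance at most $1/d$ from $\mathcal Y$.

Encode each cell by $O(\log d)$ bits and apply Theorem 2.4. For each secret bit this produces a *message* for every pair (coordinate, cell). The messages have length $2^{O(\sqrt d\log^2d)}=k^{o(1)}$.

For each $h\in\eta\mathbb Z\cap[0,d]$, do the following independently.

- Split $b$ at random as $b_h\oplus b'_h$. Label $b_h$ with $\sum_jf_j\le h$.
- Share $b'_h$ into $2d+1$ pieces of $O(\log d)$ bits, so that any $d+1$ pieces determine it and any $d$ reveal nothing [Sha79].
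- Apply Theorem 2.4 with predicate $\phi_a$ independently to each bit of piece $a$.
- Split each message for coordinate $j$ and cell $[u,u+\Delta)$ at random as the XOR of two strings. Label the bits of the first with $f_j\ge u$, and those of the second with $\sum_{i\ne j}f_i\ge h-u-\Delta$.

The number of shares is as claimed. Now fix $f$ and let $\Sigma=\sum_jf_j$. Call a grid *bad* if some $f_j$ is within $6\eta$ of it, and *good* otherwise. Distinct grids are at distance at least $1/(6d^2)>12\eta$, so at most $d$ grids are bad.

For item 1, choose $h\in[\Sigma,\Sigma+\eta)$. Then $b_h$ is available. In a good grid, the cell containing $f_j$ satisfies $u\le f_j\le u+\Delta-\eta$, so both conditions for its messages hold. The predicate is true on these cells. We therefore recover at least $d+1$ pieces, then $b_h'$, and then $b$.

For item 2, it suffices to treat each $h$ separately. If $h<\Sigma-3\eta$, then $b_h$ is unavailable and $b'_h$ is uniform. Otherwise, both halves of a message are available only if
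$$u-3\eta\le f_j\le u+\Delta+6\eta .$$
In a good grid, this forces the cell to be the one containing $f_j$. The predicate is false on these cells, so nothing is revealed about that grid's piece. The bad grids reveal at most $d$ pieces, which are independent of $b'_h$. ∎

### 3.4 The algorithm, and its analysis

---

**Algorithm 2** The one-bit protocol

**Parameters:** $n_0=\frac{\zeta^3n}{30\ln k}$, $\;Q=\lceil\ln k\rceil$, $\;m=\big\lfloor\frac{n_0^2s_1}{2drS_0}\big\rfloor$, $\;g=\big\lceil\frac{16Q\ln k}{\varepsilon m}\big\rceil$, and $\mathcal A=\{j\le d:s_j\le1/n_0\}$.

1. **Arthur:** Compute the empirical distribution $\tilde{\mathbf p}$ of $\lfloor n/2\rfloor$ samples. Let $\mathcal X=\{x:\tilde{\mathbf p}(x)<2\zeta/n_0\}$ and $\hat W=\tilde{\mathbf p}(\mathcal X)$. For $j\le d$, let $e_j$ be $\sum_{x\notin\mathcal X}\tilde{\mathbf p}(x)^2/(\tilde{\mathbf p}(x)+s_j)$, rounded to a multiple of $\zeta$.
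2. **Arthur:** Draw a uniform bit $b$. Make $m$ independent sharings of $b$ by Lemma 3.6, with $\mathcal Y=\{F(\mathbf q)-e:\mathbf q\in\mathcal P_{\rm yes}\}$.
3. **Arthur:** Lock every share independently, with $\rho_x=(1-e^{-n_0\mathbf p(x)})/n_0$ for $x\in\mathcal X$ (see Claim 3.8).
   - For a lower condition $(I,\theta)$, use a uniform lock with set $I\cap\mathcal A$ and threshold $\theta$.
   - For an upper condition $h$, use a collision lock with set $\mathcal A$ and threshold $|\mathcal A|\hat W-h-\eta$.

   Send the vector $e$ and the locks, with their parameters.
4. **Merlin:** Reply $0$ if the message is malformed or some element of $[k]$ occurs in more than $Q$ points. Otherwise, form $g$ empirical distributions from disjoint groups of $\lceil12\ln k/(\zeta^2s_1)\rceil$ samples.
5. **Merlin:** For each empirical distribution $\hat{\mathbf p}$ and each sharing, try to open all its locks, using the weights defined by $\hat\rho=\hat{\mathbf p}$. If exactly one secret $b'$ is consistent with the opened shares, vote $(-1)^{b'}$. Otherwise vote $0$.
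6. **Merlin:** Add Laplace noise of scale $4Q/\varepsilon$ to the sum of the $gm$ votes. Reply $0$ if the result is positive, and $1$ otherwise.
7. **Arthur:** Accept if and only if the reply is $b$.

---

For $C$ large enough, $m\ge1$ and $m=\tilde\Theta(n^2/k)$. Merlin therefore uses $g\cdot\tilde O(k)=\tilde O(k+k^2/(\varepsilon n^2))$ samples.

Define $f_j=F_{s_j}(\rho)$ for $j\in\mathcal A$, and $f_j=0$ otherwise.

**Claim 3.7.** *With probability at least $1-k^{-2}$ over step 1, all of the following hold:*

- *every $x\in\mathcal X$ has $(1-2\zeta)\mathbf p(x)\le\rho_x\le\mathbf p(x)\le3\zeta/n_0$;*
- *$|\hat W-W|\le\eta/d$;*
- *$\|F(\mathbf p)-e-f\|_\infty\le1/d$.*

*Proof.* Apply Fact 2.3 with $u=\zeta/n_0$. For $x\in\mathcal X$ it gives $\mathbf p(x)\le3\zeta/n_0$, and the bounds on $\rho_x$ follow from $y-y^2/2\le1-e^{-y}\le y$. For $x\notin\mathcal X$ it gives $\mathbf p(x)\ge\zeta/n_0$, and hence $|\tilde{\mathbf p}(x)-\mathbf p(x)|\le2\zeta\mathbf p(x)$.

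So the vector that equals $\rho$ on $\mathcal X$ and $\tilde{\mathbf p}$ elsewhere is within $2\zeta$ of $\mathbf p$ in $\ell_1$. This gives $|\hat W-W|\le2\zeta\le\eta/d$. The map $y\mapsto y^2/(y+s)$ is $1$-Lipschitz. For $j\notin\mathcal A$ we have $F_{s_j}(\rho)\le\max_x\rho_x/s_j\le3\zeta$. Including the rounding, $\|F(\mathbf p)-e-f\|_\infty\le6\zeta\le1/d$. ∎

For the analysis of correctness, fix an outcome of step 1 that satisfies Claim 3.7. Arthur does not know $\rho$, but he can still produce the locks.

**Claim 3.8.** *Arthur can perform step 3, up to total variation error $k^{-2}$, with at most $n/2$ new samples. His message has $nk^{o(1)}$ bits, and each element occurs in at most $Q$ points.*

*Proof.* Arthur draws independent batches of $\mathrm{Poi}(n_0)$ samples. The $i$-th *coin of $x$* is heads if $x$ occurs in batch $i$. All these coins are independent, and those of $x$ have bias $n_0\rho_x$.

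For each lock and site $(x,j)$, Arthur performs a Poisson number of *trials*. A trial uses some fresh coins of $x$ and creates a point if all of them are heads.

- For genuine points, he performs $\mathrm{Poi}(r/n_0)$ trials with one coin each.
- For uniform decoys, he performs $\mathrm{Poi}(rs_j)$ trials with no coins.
- For collision decoys, he performs $\mathrm{Poi}(r/(n_0^2s_j))$ trials with two coins each.

By Poisson thinning, the numbers of points are independent and have exactly the required distributions.

The total number of trials for a given $x$ is Poisson with mean at most
$$mdr\Big(\frac{2S}{n_0}+\frac{S_0}{n_0^2s_1}\Big)\le\frac{nS}k+\frac12\le1 .$$
Here we used $n\le k^{1-\gamma}$ and $S=k^{o(1)}$. In particular, $mS\le k$. Except with probability $k^{-\omega(1)}$, no element has more than $Q$ trials. Then $2Q$ batches suffice, and except with probability $k^{-\omega(1)}$ they contain at most $4Qn_0\le n/2$ samples.

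The total number of points is Poisson with mean at most
$$mSdr\Big(1+\frac k{n_0}+\frac{3\zeta}{n_0s_1}\Big)=nk^{o(1)}.$$
It exceeds twice this bound with probability $k^{-\omega(1)}$. Each point takes polylogarithmically many bits. If any of these limits is exceeded, Arthur sends nothing and rejects. ∎

*Proof of Theorem 3.1.* The resource bounds are established above. By Claim 3.8, we may treat the locks as exact, at a cost of $k^{-2}$ in probability.

We first compare each lock with its condition. For a lower condition, the strength is exactly $\sum_{j\in I}f_j$. For an upper condition, the strength minus the threshold is
$$\Big(h-\sum_jf_j\Big)+|\mathcal A|(W-\hat W)+\eta ,$$
and the last two terms add up to a number in $[0,2\eta]$. So in both cases, the strength reaches the threshold if the condition holds at $f$. It is at least $\eta$ below the threshold if the condition fails by more than $3\eta$.

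**Completeness.** If $\mathbf p\in\mathcal P_{\rm yes}$, then $\mathrm{dist}_\infty(f,\mathcal Y)\le1/d$. By Fact 2.3 with $u=s_1$ and Claim 3.7, each of Merlin's estimates satisfies the hypothesis of Claim 3.5 with probability at least $1-k^{-2}$. The estimates are independent of the locks. By Lemmas 3.4 and 3.6, each vote therefore equals $(-1)^b$ with probability at least $1-2k^{-2}$.

By Markov's inequality, at least three quarters of the votes are correct, except with probability $8k^{-2}$. Their sum then has the correct sign and absolute value at least $gm/2$. The noise is this large with probability $e^{-gm\varepsilon/(8Q)}\le k^{-2}$. The total error is $O(k^{-2})$.

**Soundness.** If $\mathbf p\in\mathcal P_{\rm no}$, then $\mathrm{dist}_\infty(f,\mathcal Y)\ge3/d$ by Claims 3.3 and 3.7. Consider the locks whose conditions fail by more than $3\eta$. By Lemma 3.4, we can replace them by objects that do not depend on their shares, at a total cost of $mSk^{-5}\le k^{-4}$.

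The message is now a randomized function of the remaining shares. By Lemma 3.6 and the independence of the sharings, its distribution does not depend on $b$. So any Merlin guesses $b$ with probability at most $1/2+O(k^{-2})$.

**Zero knowledge.** The simulator runs Arthur on its sample and supplies $b$ as Merlin's reply. This agrees with the real execution whenever Arthur accepts. Its error is at most the completeness error.

**Privacy.** Fix an arbitrary message from Arthur. The check in step 4 does not depend on Merlin's data, so assume that it passes. Replacing one record changes one empirical distribution at two elements at most. A vote depends on that distribution only through the elements occurring in its sharing's locks. So at most $2Q$ votes change, and the sum changes by at most $4Q$. Step 6 is therefore an $\varepsilon$-private Laplace mechanism [DMNS06]. ∎

## 4 Lower bounds

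We prove the following three theorems.

**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for $\sqrt k\le n\le ck^{2/3}$ and $\varepsilon\le1$. Consider the problem whose yes-instances are within distance $0.1$ of uniform and whose no-instances are at distance at least $0.4$. Every $(\varepsilon,\delta)$-Merlin-private proof system for it has*
$$M\ge\frac{c\,k^3}{(\varepsilon+\delta)\,n^4}.$$

**Theorem 4.2.** *For every $\gamma\in(0,1/2)$, there is a label-invariant problem with gap $\Omega(1/\log k)$ that has no zero-knowledge proof system with error $0.01$ in which Arthur and the simulator take at most $k^{1-\gamma}$ samples.*

**Theorem 4.3.** *For every $\gamma\in(0,1/2)$, there is a label-invariant problem with constant gap for which the following holds. Suppose a proof system is $(\varepsilon_A,\delta_A)$-Arthur-private, with $\varepsilon_A\le\frac\gamma2\ln k$, $\delta_A\le k^{-3}$ and $\sqrt k\le n\le k^{1-\gamma}$.*

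1. *It is not strongly zero-knowledge with error $0.01$.*
2. *If $\delta_A=0$ and it is $\varepsilon$-Merlin-private for some $\varepsilon\le1$, then $n(1+\varepsilon^2M^2/k)>k^{1-\gamma}$.*

All three proofs use Poissonization. For a nonzero vector $t\ge0$, let $\mathbf p^t=t/\|t\|_1$. Put $\lambda=2n/k$ and draw independent counts $N_x\sim\mathrm{Poi}(\lambda t_x)$. A party *holding $N$* pads the multiset described by $N$ to size at least $n$ with a fixed element. It then draws an ordered sample of size $n$ without replacement. If $\|t\|_1\ge0.9k$, this sample is within $o(1)$ of $(\mathbf p^t)^{\otimes n}$.

### 4.1 The cost of Merlin-privacy

*Proof of Theorem 4.1.* Let $T=C_0n^2/k$ for a large constant $C_0$. Choose $c$ small enough that $\lambda T\le1$. Generate pairs $(t_x,t'_x)$ independently as follows. With probability $1/(20T)$, set $t_x=t'_x=T$. Otherwise, set $t_x=1$ and let $t'_x$ be uniform in $\{0,2\}$.

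With probability $1-o(1)$, we have $k\le\|t\|_1\le1.1k$ and $\|t'\|_1\ge0.9k$, and $t'$ has at least $0.4k$ zeros. Then $\mathbf p^t$ is a yes-instance and $\mathbf p^{t'}$ is a no-instance.

Let $N$ and $N'$ be counts drawn from $t$ and $t'$. Let $\mathrm{acc}(N,t)$ be the acceptance probability when Arthur holds $N$ and the honest Merlin samples from $\mathbf p^t$. This Merlin is also a legal cheating strategy on $\mathbf p^{t'}$. Hence
$$\mathbb E\,\mathrm{acc}(N,t)-\mathbb E\,\mathrm{acc}(N',t)\ge1/3-o(1).\tag{2}$$

Changing one of Merlin's records changes the acceptance probability by at most $2\varepsilon+\delta$. Coupling his samples gives, for $t,\bar t\in\{1,T\}^k$,
$$|\mathrm{acc}(N,t)-\mathrm{acc}(N,\bar t)|\le(2\varepsilon+\delta)M\,\|t-\bar t\|_1/k.\tag{3}$$

Let $P$ and $P'$ be the laws of $(N_x,t_x)$ and $(N'_x,t_x)$, with count marginals $P_N$ and $P'_N$. The two laws agree where $t_x=T$. Where $t_x=1$, their difference at count $j$ is $O(\lambda^2)$ for $j\le1$, and at most $(2\lambda)^j/j!$ for $j\ge2$. Thus $\mathrm d_{\rm TV}(P,P')=O(\lambda^2)$.

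Moreover, $P_N(0)=\Omega(1)$, $P_N(1)=\Omega(\lambda)$, and $P_N(j)\ge(\lambda T)^j/(20eT\,j!)$. Therefore
$$\chi^2(P'_N\|P_N)=O\Big(\lambda^3+T\sum_{j\ge2}\frac{(4\lambda/T)^j}{j!}\Big)=O\Big(\frac{\lambda^2}T\Big)=O\Big(\frac1{C_0k}\Big).$$
For large $C_0$, the laws of $N$ and $N'$ are then within total variation distance $0.1$.

Define $\bar P(j,u)=P'_N(j)P(u\mid j)$. Then $\mathrm d_{\rm TV}(\bar P^{\otimes k},P^{\otimes k})\le0.1$. The laws $\bar P$ and $P'$ have the same count marginal and are at distance $O(\lambda^2)$. So their $k$-fold products can be coupled with identical counts and with $\mathbb E\|t-\bar t\|_1=O(k\lambda^2T)$. By (2) and (3),
$$1/3-0.1-o(1)\le O\big((\varepsilon+\delta)M\lambda^2T\big)=O\big((\varepsilon+\delta)Mn^4/k^3\big).\qquad∎$$

### 4.2 The limits of zero knowledge

#### 4.2.1 Setting the stage

**The hard problems.** Let $8\le L=O(\log k)$. Let $\mu$ be the law of $\frac32+\frac12\cos\Theta$, where $\Theta$ is a uniformly random even multiple of $\pi/(L+1)$ in $[0,2\pi)$. Define $\nu$ in the same way with odd multiples. A trigonometric polynomial of degree at most $L$ has the same average over both sets of angles. So $\mu$ and $\nu$ have the same first $L$ moments, and both have mean $3/2$.

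The yes-instances of the problem $\mathcal P^L$ are the distributions $\mathbf p^t$ with $t\in\mathrm{supp}(\mu)^k$ whose entries have empirical distribution within total variation distance $k^{-1/3}$ of $\mu$. The no-instances are defined from $\nu$. A draw from $\mu^{\otimes k}$ gives a yes-instance with probability $1-o(1)$, and likewise for $\nu^{\otimes k}$ and no-instances.

The atoms of $\mu$ with $|\cos\Theta|\le1/\sqrt2$ have constant total mass and lie at distance $\Omega(1/L)$ from $\mathrm{supp}(\nu)$. All instances have $\|t\|_1=(3/2\pm O(k^{-1/3}))k$. So $\mathcal P^L$ is label-invariant with gap $\Omega(1/L)$.

**The affinity.** When Arthur holds $N$, the probability of a transcript $\sigma$ factors as $A_\sigma(N)B_\sigma$. Here $B_\sigma$ is the product of the conditional probabilities of Merlin's messages. Write $B_\sigma(t)$ for the honest strategy on $\mathbf p^t$, averaged over Merlin's samples. Let $S_\sigma(N)$ be the probability that a simulator holding $N$ outputs $\sigma$.

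For $t\in[1,2]^k$, put $a_\sigma(t)=\mathbb EA_\sigma(N)$ and $s_\sigma(t)=\mathbb ES_\sigma(N)$. For a parameter $\theta\in(0,1/2]$, define
$$V(t)=\max_{B}\sum_{\sigma\text{ accepting}}s_\sigma(t)^\theta\,\big(a_\sigma(t)B_\sigma\big)^{1-\theta},$$
where the maximum is over all strategies of Merlin. By Hölder's inequality, $V\le1$.

Call $V$ *$L$-smooth* if it is within $k^{-4/3}$ of a polynomial of degree $L$ on $[1,2]$ whenever all coordinates but one are fixed. The next two statements remain valid if the functions $A_\sigma$ and $S_\sigma$ are replaced by smaller nonnegative ones.

**Claim 4.4.** *For a proof system for $\mathcal P^L$, if $V$ is $L$-smooth, then $\mathbb E_{t\sim\mu^{\otimes k}}V(t)\le0.58$.*

*Proof.* On no-instances, Hölder's inequality and soundness give $V\le(1/3+o(1))^{1-\theta}\le0.578$. Changing the law of one coordinate from $\nu$ to $\mu$ changes $\mathbb EV$ by at most $2k^{-4/3}$, because the first $L$ moments match. Sum this over the $k$ coordinates. ∎

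**Lemma 4.5.** *Fix all coordinates except $z=t_x$. Let $U\subseteq\mathbb C$ be a connected open set containing $[1,2]$. Suppose that each function $\varphi$ among the $a_\sigma$ and $s_\sigma$ either vanishes identically or satisfies, throughout $U$,*
$$\varphi(z)\ne0,\qquad|\arg\varphi(z)|<\theta,\qquad|\varphi(z)|\le K\varphi(1).$$
*Then $V$ extends to an analytic function on $U$ with $|V|\le K$.*

*Proof.* Compute $V$ by backward induction on the protocol tree. An accepting leaf has value $s_\sigma^\theta a_\sigma^{1-\theta}$, and a rejecting leaf has value $0$. At a node of Arthur, the values $V_i$ of the children are added. At a node of Merlin, Hölder's inequality gives the value
$$\max_{\beta\ge0,\ \sum_i\beta_i=1}\ \sum_i\beta_i^{1-\theta}V_i=\Big(\sum_iV_i^{1/\theta}\Big)^\theta .$$

The functions $a_\sigma$ and $s_\sigma$ are entire in $z$. Use the same formulas on $U$, with principal branches, omitting nodes that vanish identically. The sector $\{y\ne0:|\arg y|<\theta\}$ is closed under addition and weighted geometric means. Its image under $y\mapsto y^{1/\theta}$ is the sector $|\arg y|<1$, which is also closed under addition. So every node is analytic and takes values in the first sector.

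By the triangle inequality and induction, the modulus of each node is at most $K$ times its value at $z=1$. ∎

We also need lower bounds on $V$. Let $P_\sigma=a_\sigma(t)B_\sigma(t)$, and let $P(\mathrm{acc})$ be its total over accepting transcripts. The quantity $s_\sigma^\theta P_\sigma^{1-\theta}$ is at least $\min(s_\sigma,P_\sigma)$. It is also at least $P_\sigma(1-\theta\ln_+(P_\sigma/s_\sigma))$. Hence
$$V(t)\ge P(\mathrm{acc})-\sum_\sigma(P_\sigma-s_\sigma)_+ ,\tag{4}$$
and, when $P$ and $s$ are probability distributions,
$$V(t)\ge P(\mathrm{acc})-\theta\,\big(\mathrm{KL}(P\|s)+1\big).\tag{5}$$

#### 4.2.2 Small gaps

*Proof of Theorem 4.2.* We may assume that Arthur and the simulator each take $n=\lfloor k^{1-\gamma}\rfloor$ samples. Let $\theta=1/2$ and $j_0=\lceil2/\gamma\rceil$. Set $A_\sigma(N)$ and $S_\sigma(N)$ to zero whenever some count exceeds $j_0$. This event has probability at most $k(2\lambda)^{j_0+1}=o(1)$. By completeness, zero knowledge and (4),
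$$\mathbb E_{\mu^{\otimes k}}V\ge2/3-0.01-o(1).$$

As a function of one coordinate, each $a_\sigma$ and $s_\sigma$ now has the form $e^{-\lambda z}\sum_{j\le j_0}c_jz^j$ with $c_j\ge0$. So Lemma 4.5 applies, with $K=2\cdot3^{j_0}$, on
$$U=\{z:0<|z|<3,\ |\arg z|<1/(4j_0)\}.$$

Both $U$ and $K$ depend only on $\gamma$. By Bernstein's theorem [Tre13, Theorem 8.2], a function that is analytic and bounded by $K$ on a fixed neighborhood of an interval is within $Ke^{-\Omega(L)}$ of a polynomial of degree $L$ on that interval, for large $L$. So $V$ is $L$-smooth for some $L=O(\log k)$ that depends only on $k$ and $\gamma$. For the problem $\mathcal P^L$, this contradicts Claim 4.4. ∎

#### 4.2.3 When Arthur is private too

*Proof of Theorem 4.3.* We use $\mathcal P^L$ with $L=\lceil4/\gamma\rceil$, and argue by contradiction. For item 1, take $\theta=1/2$. For item 2, take $\theta=0.01/(1+\varepsilon^2M^2/k)$. In either case the contrary assumption gives $\theta/\lambda=\Omega(k^\gamma)$.

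Under the prior $t\sim\mu^{\otimes k}$, define
$$\bar B_\sigma(N)=\mathbb E[B_\sigma(t)\mid N],\qquad S_\sigma(N)=A_\sigma(N)\bar B_\sigma(N).$$
This simulator draws an instance from the posterior and runs the honest protocol on it, with Arthur holding $N$.

*Step 1: $V$ is $L$-smooth.* Fix $x$, and let $N^0$ be $N$ with $N_x$ set to $0$.

If two count vectors differ by one item, Arthur's samples can be coupled to differ in at most one position. When there is no padding, replace the extra item, if it is drawn, by a random unused item. When there is padding, replace it by a padding element.

Define
$$A'_\sigma(N)=\min\{A_\sigma(N),\,e^{\varepsilon_AN_x}A_\sigma(N^0)\},\qquad S'_\sigma=A'_\sigma\bar B_\sigma .$$
Let $a'_\sigma,s'_\sigma,V'$ be the corresponding quantities. By group privacy, every strategy $B$ satisfies
$$\sum_\sigma\big(A_\sigma(N)-A'_\sigma(N)\big)B_\sigma\le N_xe^{\varepsilon_AN_x}\delta_A .$$
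The right side has expectation at most $\delta_A$, because $\lambda e^{\varepsilon_A}=o(1)$.

For item 2, $\delta_A=0$ and so $V'=V$. For item 1, use $\sqrt{sa}-\sqrt{s'a'}\le\sqrt{(s-s')a}+\sqrt{s'(a-a')}$ and Cauchy–Schwarz to get $|V-V'|\le2\sqrt{\delta_A}\le2k^{-3/2}$.

The posterior is a product measure, and that of $t_x$ is proportional to $\mu(u)e^{-\lambda u}u^{N_x}$ on $[1,2]$. Hence $\bar B_\sigma(N)\le2^{N_x}\bar B_\sigma(N^0)$. So, as a function of $z=t_x$, each $a'_\sigma$ and $s'_\sigma$ has the form
$$e^{-\lambda z}\sum_{j\ge0}c_j\frac{(\lambda z)^j}{j!},\qquad0\le c_j\le(2e^{\varepsilon_A})^jc_0 .$$

Let $R_0=\theta/(20\lambda e^{\varepsilon_A})=\Omega(k^{\gamma/2})$. On the disc $|z|<R_0$, such a function equals $c_0e^{-\lambda z}(1+y)$ with $|\lambda z|\le\theta/20$ and $|y|\le\theta/9$. By Lemma 4.5, $V'$ is analytic and bounded by $2$ on this disc. By Cauchy's estimates, its Taylor polynomial of degree $L$ has error $O((2/R_0)^{L+1})=O(k^{-2})$ on $[1,2]$. So $V$ is $L$-smooth.

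It remains to show that $\mathbb E_{\mu^{\otimes k}}V\ge2/3-0.02-o(1)$ in both cases, which contradicts Claim 4.4.

*Step 2: strong zero knowledge.* Let $\mathrm{Sim}(N)$ be the transcript law of the given simulator when it holds $N$. It outputs its own sample as Arthur's, so
$$\mathbb E_{t,N}\,\mathrm d_{\rm TV}\big(A(N)B(t),\mathrm{Sim}(N)\big)\le0.01+o(1).$$
By convexity, the same bound holds with $\bar B(N)$ in place of $B(t)$. So $A(N)B(t)$ and $S(N)$ are at average distance at most $0.02+o(1)$. Average over $N$ given $t$, and apply (4).

*Step 3: Merlin-privacy.* We use a max-information argument as in [DFH+15]. Pure privacy implies that $B_\sigma$ changes by a factor of at most $e^\varepsilon$ when one record changes. Changing one coordinate of $t$ moves $\mathbf p^t$ by at most $1/k$ in total variation. Changing the law of Merlin's records one at a time shows that $B_\sigma(t)$ then changes by a factor of at most
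$$\Big(1+\frac{e^\varepsilon-1}k\Big)^M\le e^{2\varepsilon M/k}.$$

Ignore transcripts with $B_\sigma\equiv0$. Given $N$, the coordinates of $t$ are independent. McDiarmid's bound on the moment generating function of $\ln B_\sigma(t)$, followed by Jensen's inequality, gives
$$\mathbb E[B_\sigma(t)^2\mid N]\le e^{2\varepsilon^2M^2/k}\,\bar B_\sigma(N)^2 .$$
By joint convexity of KL divergence and Jensen's inequality again,
$$\mathbb E_t\,\mathrm{KL}(P\|s)\le\mathbb E_N\ln\sum_\sigma A_\sigma(N)\frac{\mathbb E[B_\sigma(t)^2\mid N]}{\bar B_\sigma(N)}\le\frac{2\varepsilon^2M^2}k .$$
With our choice of $\theta$, (5) gives the required bound. ∎

## References

[AH91] W. Aiello and J. Håstad. "Statistical zero-knowledge languages can be recognized in two rounds". *JCSS*, 1991.

[BDRV19] I. Berman, A. Degwekar, R. Rothblum, and P. Vasudevan. "Statistical difference beyond the polarizing regime". *TCC*, 2019.

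[BFRSW13] T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, and P. White. "Testing closeness of discrete distributions". *JACM*, 2013.

[BRV18] I. Berman, R. Rothblum, and V. Vaikuntanathan. "Zero-knowledge proofs of proximity". *ITCS*, 2018.

[CG18] A. Chiesa and T. Gur. "Proofs of proximity for distribution testing". *ITCS*, 2018.

[CGPS26] C. Canonne, A. Gentle, S. Polgar, and A. V. Singh. "A study of private proofs of proximity for distribution properties". November 2026.

[CK78] I. Csiszár and J. Körner. "Broadcast channels with confidential messages". *IEEE Trans. Inf. Theory*, 1978.

[CPSTY26] C. Canonne, S. Polgar, A. V. Singh, S. A. Thyagarajan, and J. Q. Yang. "Verification of statistical properties: redefining the possible". arXiv:2611.26951, 2026.

[DDPY94] A. De Santis, G. Di Crescenzo, G. Persiano, and M. Yung. "On monotone formula closure of SZK". *FOCS*, 1994.

[DDTZ26] E. Du, C. Dwork, P. Tankala, and L. Zhang. "Differentially private verification of distribution properties". arXiv:2604.10819, 2026.

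[DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. "Generalization in adaptive data analysis and holdout reuse". *NeurIPS*, 2015.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. "Calibrating noise to sensitivity in private data analysis". *TCC*, 2006.

[For87] L. Fortnow. "The complexity of perfect zero-knowledge". *STOC*, 1987.

[GMW91] O. Goldreich, S. Micali, and A. Wigderson. "Proofs that yield nothing but their validity". *JACM*, 1991.

[HR22] T. Herman and G. Rothblum. "Verifying the unseen: interactive proofs for label-invariant distribution properties". *STOC*, 2022.

[HR23] T. Herman and G. Rothblum. "Doubly-efficient interactive proofs for distribution properties". *FOCS*, 2023.

[HR25] T. Herman and G. Rothblum. "Proving natural distribution properties is harder than testing them". *FOCS*, 2025.

[HV93] T. S. Han and S. Verdú. "Approximation theory of output statistics". *IEEE Trans. Inf. Theory*, 1993.

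[KW00] A. Kitaev and J. Watrous. "Parallelization, amplification, and exponential time simulation of quantum interactive proof systems". *STOC*, 2000.

[LVW18] T. Liu, V. Vaikuntanathan, and H. Wee. "Towards breaking the exponential barrier for general secret sharing". *EUROCRYPT*, 2018.

[NRS07] K. Nissim, S. Raskhodnikova, and A. Smith. "Smooth sensitivity and sampling in private data analysis". *STOC*, 2007.

[RRSS09] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. "Strong lower bounds for approximating distribution support size and the distinct elements problem". *SIAM J. Comput.*, 2009.

[RSSS25] S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. "Differentially private sampling from distributions". *SIAM J. Comput.*, 2025.

[Sha79] A. Shamir. "How to share a secret". *CACM*, 1979.

[SV03] A. Sahai and S. Vadhan. "A complete problem for statistical zero knowledge". *JACM*, 2003.

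[Tre13] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[VV11] G. Valiant and P. Valiant. "Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs". *STOC*, 2011.

[Wyn75] A. Wyner. "The wire-tap channel". *Bell System Technical Journal*, 1975.
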